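# The limits of convexity in inventory learning: A sharp threshold under order crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lost-sales inventory control with censored demand and i.i.d. lead times bounded by $L$, so that an order may overtake an earlier one. For a fixed lead time, Agrawal and Jia obtained $\tilde O(\sqrt T)$ regret against the best base-stock policy by a reduction to stochastic convex bandits. We determine exactly which lead-time distributions admit this reduction. The answer depends on one explicit number $\kappa$.

If $\kappa\le1$, the average cost is convex for every demand distribution and the bias is linear in $L$, even when orders cross. If $\kappa>1$, then *every* difference of Lipschitz convex functions occurs exactly, up to scale and an additive constant, as the average cost on an interval containing the optimal level. In that case every black-box bandit algorithm has regret polynomially larger than $\sqrt T$. For strictly positive lead times, any possibility of crossing gives $\kappa>1$. We also prove a bias bound quadratic in $L$ for all unimodal lead times, which restores $\tilde O(\sqrt T)$ regret for an algorithm that uses the sales data directly.

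## 1 Introduction

Inventory systems with lead times are Markov decision processes (MDPs) with very large state spaces, since the state must record the outstanding orders. Agrawal and Jia [2] showed that a learner need not pay for this size. In the lost-sales model with a fixed lead time, the average cost of a base-stock policy is convex in its level, and the bias of the policy is linear in the lead time. Running a policy therefore amounts to evaluating a convex function with noise, and a convex bandit algorithm [1] can find the best level.

In this paper we ask how far this approach extends when lead times are random. The convexity theorem used in [2] is due to Janakiraman and Roundy [7]. It allows random lead times, provided that orders arrive in the sequence in which they were placed. Independent lead times usually violate this condition.

A small example shows the difficulty. Let each lead time be 1 or 3 with equal probability, start with all stock on hand, and let the demands be $3,1,1,1$. The expected sales at base-stock levels $2,3,4$ are $3,4,21/4$, so the fourth unit adds more sales than the third. The third unit is reordered as part of a large batch, and it returns when the shelf is full. The fourth unit stays behind and may be sold twice while that batch is in transit.

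Our main insight is that this effect alone decides whether convexity holds. We measure it by the expected number of times that one unit can be sold while another order is in transit. If this number is at most one, a single comparison of marginal units gives both convexity and bounded bias. If it exceeds one, rare bulk demands can create curvature of either sign at any point of an interval. A fixed-point argument then produces any prescribed cost function on that interval.

**Organization.** The next three subsections give the model, the results and the related work. In §2 we prove the convexity and bias bounds. In §3 we construct the hard instances, and in §4 we derive the lower bounds. An algorithm that does not need convexity is given in §5, and §6 concludes.

### 1.1 Problem formulation

In each step $t=1,\dots,T$, the manager places an order $o_t\ge0$. The whole order is delivered in step $t+L_t$, before that step's demand. The lead times $L_t$ are i.i.d. with a known distribution $G$ on $\{0,\dots,L\}$, where $L\ge1$ is the largest point of the support. The manager learns the lead time of an order when it is delivered.

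The rest of the model follows [2]. The system starts empty. Demands $d_t\ge0$ are i.i.d. and independent of the lead times. Their distribution $F$ is unknown, has finite mean, and satisfies $F(0)>0$. With on-hand inventory $I_t$, the manager observes only the sales $y_t=\min(I_t,d_t)$ and pays $h(I_t-y_t)+p(d_t-y_t)$, where $h,p>0$. Subtracting the policy-independent term $pd_t$ gives the observable pseudo-cost
$$C_t=h(I_t-y_t)-py_t .$$
Let $D$ be the expected number of demands needed for their sum to reach 1.

**Base-stock policies.** The policy with level $x$ raises the inventory position (stock on hand plus stock on order) to $x$ whenever it is lower. Let $g(x)$ be its long-run average pseudo-cost. Its *bias span* $H(x)$ is the largest difference in expected total pseudo-cost between two starting states with position $x$; see Definition 2.

**Regret against the best base-stock policy.** For a given range $[0,U]$ of levels,
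$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^TC_t-T\min_{x\in[0,U]}g(x).$$

**Black-box algorithms.** The reduction in [2] uses the system only to estimate $g$ at the level being played. Accordingly, a *black-box algorithm* on an interval $X$ chooses $x_t\in X$ and observes $g(x_t)+h\xi_t$, where the $\xi_t$ are independent standard normal variables. Its regret is $\mathbb E\sum_t g(x_t)-T\min_Xg$. It may randomize, and it knows $G,h,p$ and $T$.

### 1.2 Main results

Our results depend on the following parameter of the lead-time distribution.

**Definition 1.** For independent draws $L_0,L_1,\dots$ from $G$, let
$$\kappa=\sum_{k\ge0}\Pr(L_0>k+L_1+\dots+L_k).$$

**Theorem 1 (Threshold).** *Fix $G,h,p$. The function $g$ is convex for every demand distribution if and only if $\kappa\le1$. In that case, $H(x)\le5\max(h,p)Lx$.*

**Remark 1.** The term $k=0$ is $\Pr(L_0\ge1)$, and the term $k=1$ is the probability that an order is overtaken by the next one. So for strictly positive lead times, $\kappa\le1$ holds exactly when orders cannot cross. If same-step delivery is possible, convexity can survive substantial crossing:

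- If $G$ has support $\{0,L\}$, then $\kappa=1-\Pr(L_0=0)^L<1$.
- If $G$ is uniform on $\{0,\dots,L\}$, then $\kappa=(1+\frac1{L+1})^L-1$. This is at most one exactly when $L\le3$.

To describe what happens above the threshold, let $\mathcal X$ be the Banach space of functions on $[0,1]$ of the form
$$f(z)=f(0)+f'(0)z+\int_{(0,1)}(z-v)^+\sigma(dv),\qquad \|f\|=|f(0)|+|f'(0)|+|\sigma| .$$
Here $\sigma$ is a finite signed measure with total variation $|\sigma|$. Primes on functions denote right derivatives. The space $\mathcal X$ consists of the differences of Lipschitz convex functions. It contains all $C^2$ functions and all continuous piecewise linear functions. Set $w=L+3$ and $W=[w,w+1]$.

**Theorem 2 (Every shape occurs).** *Suppose $\kappa>1$. There are constants $c,\eta\in(0,1)$ and $B,p_0>0$, depending only on $G$, such that the following holds whenever $p/h\ge p_0$. For every $f\in\mathcal X$ with $\|f\|\le1$, there is a demand distribution $F_f$ on $[0,L+4]$, with $F_f(0)=\eta$, whose average pseudo-cost $g_f$ satisfies:*

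1. *$g_f(w+z)=g^\circ+ch\,f(z)$ for all $z\in[0,1]$, where $g^\circ$ does not depend on $f$;*
2. *$g_f'\le-ch$ on $[0,w)$, and $g_f'\ge ch$ on $[w+1,\infty)$;*
3. *$|g_f'-g_0'|\le Bh\|f\|$ everywhere, where $g_0$ corresponds to $f=0$.*

By part 2, all optimal levels lie in $W$. So even when the lead time is 1 or 3 with equal probability, the cost can have any number of strict local minima. This happens at large lost-sales penalties, the regime that motivates the base-stock benchmark [6].

**Theorem 3 (Lower bounds).** *Suppose $\kappa>1$, $p/h\ge p_0$ and $U\ge L+4$.*

*(a) Every black-box algorithm has worst-case regret $\Omega(T^{4/7})$ on $[0,U]$ and $\Omega(T^{2/3})$ on $W$. The constants depend only on $G,h,U$.*

*(b) There are a demand distribution and a number $\Delta>0$, both independent of $T$, with the following property. Whenever the confidence intervals of Algorithm 1 of [2] contain the true values, every level that it plays is at least $\Delta$-suboptimal.*

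The exponent $2/3$ is optimal, since $g$ is Lipschitz and Lipschitz bandits on an interval admit $\tilde O(T^{2/3})$ regret [8]. Convex Lipschitz bandits on an interval admit $\tilde O(\sqrt T)$ regret [1]. Thus, for large $p/h$ and $U$, black-box regret $\tilde O(\sqrt T)$ is attainable exactly when $\kappa\le1$.

Theorem 3 does not apply to algorithms that use the individual sales observations. These can do better.

**Theorem 4 (Upper bound).** *Given any $H\ge\max\{\sup_{x\le U}H(x),\ \max(h,p)U\}$, the algorithm of §5 has*
$$\mathrm{Regret}(T)=O\Big(H\sqrt{T\log T}+\max(h,p)\,U\,(L+D\lceil U\rceil)\log T\Big).$$
*One may take $H/(\max(h,p)U)$ equal to $5L$ if $\kappa\le1$, to $8L^2$ if $G$ is unimodal, and to $5L^2F(0)^{-L}$ in general.*

Here *unimodal* means that the probability mass function is first nondecreasing and then nonincreasing. The last case gives $\tilde O(\sqrt T)$ regret on the same instances that prove Theorem 3.

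### 1.3 Comparison to related work

The regret bounds against base-stock policies in [5, 15, 2, 9, 16, 3] assume a fixed lead time. For i.i.d. lead times, the no-crossing condition of [7] means that $G$ is supported on at most two consecutive integers. Theorem 1 replaces this sufficient condition by a necessary and sufficient one. It also extends the bias bound $36\max(h,p)Lx$ of [2] to all $\kappa\le1$. Order crossing has mainly been studied under backlogging [12, 13]. There the pipeline does not depend on the level, so convexity is immediate.

The closest structural results concern loss queues. Wolff and Wang [14] prove that the loss probability is convex in the number of servers, for general arrivals and i.i.d. service times. Papier, Wolff and Thonemann [10] study batch arrivals and heterogeneous servers. Our comparison of marginal units is in the spirit of that literature. The threshold arises because all units in an order share one lead time. We know of no earlier form of the criterion $\kappa\le1$ or of Theorem 2.

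Several of our tools are standard. Sample-path derivatives in the base-stock level appear in [7, 5]. The expansion in §3 is of light-traffic type [11], and §4 adapts the hidden-bump argument for continuum-armed bandits [8]. The algorithm of §5 is an instance of the elimination method of Zhang, Agrawal, Lobel, Sinclair and Yu [16], whose general theorem assumes a bias bound. The new part of Theorem 4 is the bias bound under crossing.

## 2 MRP formulation and some key technical results

Let $n=L+1$, $\ell_t=L_{t+1}+1$ and $m=\mathbb E\ell_t$. Once the position equals $x$, the policy orders $o_{t+1}=y_t$. Stock sold in step $t$ is therefore back on the shelf in step $t+\ell_t$. The system is a Markov reward process (MRP) whose state lists the stock by arrival time. The manager does not observe this state, and we use it only in the analysis.

**Definition 2 (State, value and bias span).** A starting state is a vector $\mathbf s\in\mathbb R_+^n$, where $s_j$ first becomes available in step $j$. Let $\mathcal S^x$ be the set of states whose entries sum to $x$. With $s_j=0$ for $j>n$, the dynamics are
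$$I_t=\sum_{j\le t}s_j-\sum_{i:\ i<t<i+\ell_i}y_i,\qquad y_t=\min(I_t,d_t).\tag{1}$$
Define $R_T(\mathbf s)=\mathbb E\sum_{t\le T}y_t$ and $V_T(\mathbf s)=\mathbb E\sum_{t\le T}C_t$, and let
$$H(x)=\sup_T\ \sup_{\mathbf s,\mathbf s'\in\mathcal S^x}|V_T(\mathbf s)-V_T(\mathbf s')| .$$

**Lemma 1 (Value and sales).** *For $\mathbf s\in\mathcal S^x$, we have $|V_T(\mathbf s)-hxT+(hm+p)R_T(\mathbf s)|\le hLx$.*

*Proof.* Summing (1) gives
$$\sum_{t\le T}(I_t-y_t)=xT-\sum_{i\le T}y_i\ell_i-\sum_js_j\min(j-1,T)+\sum_{i\le T}y_i(i+\ell_i-T-1)^+ .$$
Each of the last two sums lies in $[0,Lx]$. For the last one, this holds because the orders in transit in step $T+1$ total at most $x$. Now take expectations, using that $\ell_i$ is independent of $y_i$. ∎

After $L$ consecutive zero demands, all stock is on hand and the process regenerates. Hence the sales rate $r(x)=\lim_TR_T(\mathbf s)/T$ exists and is the same for all $\mathbf s\in\mathcal S^x$. By Lemma 1,
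$$g(x)=hx-(hm+p)\,r(x).\tag{2}$$

We next describe the effect of a marginal unit of stock. Call step $t$ a *shortage* if $I_t<d_t$, and let $Z(\mathbf s)$ be the random set of shortages.

**Definition 3 (Token).** For a set $Z$ of steps, the token $(Z,j)$ reaches the shelf in step $j$. Whenever it is on the shelf in a step $t\in Z$, it is sold, and it returns to the shelf in step $t+\ell_t$. Let $N_T(Z,j)$ be its number of sales up to step $T$.

**Lemma 2 (Marginal unit lemma).** *Fix the demands and lead times. The right derivatives of $I_t$ and $y_t$ in $s_j$ are, respectively, the indicators that the token $(Z(\mathbf s),j)$ is on the shelf in step $t$ and that it is sold in step $t$.*

*Consequently, increasing $\mathbf s$ can only increase $I_t$ and shrink $Z(\mathbf s)$. Moreover, $R_T$ is Lipschitz, and its right derivative in $s_j$ is $\mathbb EN_T(Z(\mathbf s),j)$.*

*Proof.* By (1), $I_t$ and $y_t$ are continuous and piecewise linear in $\mathbf s$. Write $\partial$ for the right derivative in $s_j$, and assume the claim for all earlier steps. Then
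$$\partial I_t=\mathbf 1\{j\le t\}-\sum_{i<t<i+\ell_i}\partial y_i$$
is the indicator that the token is on the shelf. Since $\partial I_t\ge0$, we have $\partial y_t=\mathbf 1\{I_t<d_t\}\,\partial I_t$. This completes the induction. The claim about $R_T$ follows by bounded convergence. ∎

Define the renewal function
$$u(k)=\sum_{i\ge0}\Pr(\ell_1+\dots+\ell_i<k).$$
Then $u(k)=0$ for $k\le0$, and $\kappa=\mathbb E\,u(\ell_1-1)$. The next lemma gives both convexity and bounded bias.

**Lemma 3 (Covering lemma).** *Let $\mathbf s\le\mathbf s'$ coordinatewise, and put $Z=Z(\mathbf s)$ and $Z'=Z(\mathbf s')$. Then*
$$\mathbb EN_T(Z',j')\le\max(1,\kappa)\,\mathbb EN_T(Z,j)+u(j-j').$$

*Proof.* Let $\mathcal F_t$ be generated by all the demands and by $\ell_1,\dots,\ell_{t-1}$. Whether a token is sold in step $t$ is determined by $\mathcal F_t$, while $\ell_t$ is independent of $\mathcal F_t$. So, given $\mathcal F_t$, the successive trips that a token starts from step $t$ on have i.i.d. lengths. (If there are finitely many trips, append independent copies.) Its $(i+1)$st sale from step $t$ on must wait for $i$ such trips. Therefore
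$$\mathbb E[\text{its number of sales in } [t,t+k)\mid\mathcal F_t]\le u(k).\tag{3}$$

Call $(Z,j)$ the first token and $(Z',j')$ the second. By (3), the second makes at most $u(j-j')$ expected sales before step $j$. Any later sale occurs in a step of $Z'\subseteq Z$. In that step the first token is either sold or in transit. So the sale lies in an interval $[t,t+\ell_t)$ that begins with a sale of the first token.

Fix $t$, condition on $\mathcal F_t$, and suppose that the first token is sold in step $t$. There are two cases.

- If the second token is also sold in step $t$, it travels in the same order. It makes exactly one sale in $[t,t+\ell_t)$.
- Otherwise, apply (3) at step $t+1$ with $k=\ell_t-1$, and average over $\ell_t$. The second token makes at most $\kappa$ expected sales in the interval.

Summing over $t\le T$ proves the lemma. ∎

### 2.1 Convex loss

**Lemma 4 (Convexity lemma).** *The function $g$ is $\max(h,p)$-Lipschitz. If $\kappa\le1$, it is convex.*

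*Proof.* By Lemma 2 and (3), the right derivative of $x\mapsto R_T(x,0,\dots,0)$ lies in $[0,u(T)]$. Since $u(T)/T\to1/m$, the Lipschitz bound follows from (2).

If $\kappa\le1$, Lemma 3 with $j=j'=1$ shows that this derivative is nonincreasing in $x$. So $R_T(x,0,\dots,0)$ is concave in $x$. Hence $r$ is concave and $g$ is convex. ∎

**Remark 2.** The proof that $R_T$ is concave in the level uses no assumption on the demands except their independence from the lead times.

### 2.2 Bound on bias

**Lemma 5 (Bounded bias lemma).** *The bias span satisfies*

- *(a) $H(x)\le5\max(h,p)Lx$ if $\kappa\le1$;*
- *(b) $H(x)\le8\max(h,p)L^2x$ if $G$ is unimodal;*
- *(c) $H(x)\le5\max(h,p)L^2F(0)^{-L}x$ for every $G$.*

*Proof.* Suppose that $|\mathbb EN_T(Z(\mathbf s),j)-\mathbb EN_T(Z(\mathbf s),j')|\le\beta$ for all $T$, all $\mathbf s$ and all $j,j'\le n$. Take $\mathbf s,\mathbf s'\in\mathcal S^x$.

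Wherever $R_T$ is differentiable, Lemma 2 gives $|\nabla R_T\cdot(\mathbf s'-\mathbf s)|\le\beta x$. By the theorems of Rademacher and Fubini, for almost every $\mathbf e\in\mathbb R_+^n$ this holds almost everywhere on the segment from $\mathbf s+\mathbf e$ to $\mathbf s'+\mathbf e$. Integrating and letting $\mathbf e\to0$ gives $|R_T(\mathbf s)-R_T(\mathbf s')|\le\beta x$. By Lemma 1,
$$H(x)\le\big((hm+p)\beta+2hL\big)x .$$

For (a), Lemma 3 allows $\beta=u(L)$. We have $u(L)\le L$ because each trip takes at least one step. Also $m\,u(L)\le2L$ by Wald's identity, since the first partial sum of the $\ell_i$ to reach $L$ is at most $2L$.

For (b), Appendix A shows that $\beta=2L$ is allowed. For (c), the two tokens coincide after the first run of $L$ zero demands, so $\beta=LF(0)^{-L}$ is allowed. In both cases, use $m\le L+1$. ∎

### 2.3 Concentration of finite horizon average cost

The following argument is as in [2].

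**Lemma 6 (Concentration lemma).** *Let $H\ge\max\{H(x),\max(h,p)x\}$, $\mathbf s\in\mathcal S^x$, $N\ge1$ and $T\ge2$. Then $|V_N(\mathbf s)-Ng(x)|\le H$. Moreover, with probability at least $1-T^{-3}$,*
$$\Big|\sum_{t\le N}C_t-Ng(x)\Big|\le10H\sqrt{N\log T}.$$

*Proof.* By the Markov property, $V_{kN}(\mathbf s)/k$ lies between the infimum and the supremum of $V_N$ on $\mathcal S^x$. Letting $k\to\infty$ proves the first claim.

Now reveal $(d_t,\ell_t)$ one step at a time. The Doob martingale of $\sum_{t\le N}C_t$ has increments bounded by $(h+p)x+H\le3H$. The Azuma–Hoeffding inequality proves the second claim. ∎

## 3 Instance design: Proof of Theorems 1 and 2

Assume $\kappa>1$, and rescale costs so that $h=1$. Fix $\eta\in(0,1)$ such that $q=1-\eta$ satisfies $q^L\kappa>1$. Recall that $w=n+2$, and put $M=w+1$. For a probability measure $\nu$ on $[1,M]$, consider the demand distribution
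$$\eta\,\delta_0+q\big((1-\varepsilon)\delta_1+\varepsilon\nu\big).\tag{4}$$
Thus a positive demand is usually one unit. With probability $\varepsilon$ it is a *bulk demand*, drawn from $\nu$.

**Challenges and main ideas.** To first order in $\varepsilon$, a bulk demand of size $b$ puts a concave kink in $g$ at $b$. It also puts a convex kink at some integer distance to the right of $b$. So nonnegative masses suffice to create curvature of either sign anywhere in $W$.

To obtain an exact formula, we must also cancel the interactions between bulk demands. This requires a bound on the total variation of their second derivatives. We obtain it by counting breakpoints.

### 3.1 Expansion of the sales rate

Start with all $x$ units on hand. Let $\tau$ be the first step that completes a run of $L$ zero demands, and let $P\subseteq\{1,\dots,\tau\}$ be the set of steps with positive demand. The law of $(\tau,P)$ does not depend on $x$, $\varepsilon$ or $\nu$. The variable $\tau$ has a geometric tail, and $\mathbb E|P|=q\,\mathbb E\tau$ by Wald's identity.

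For $A\subseteq P$ and $b\in[1,M]^A$, let $Y_A(x;b)$ be the total sales up to $\tau$ when the demand is $b_t$ for $t\in A$, one on $P\setminus A$, and zero elsewhere. The renewal-reward theorem gives
$$r(x)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{A\subseteq P}\varepsilon^{|A|}(1-\varepsilon)^{|P|-|A|}\int Y_A(x;b)\,\nu^{\otimes A}(db).\tag{5}$$
Define
$$r_0(x)=\frac{\mathbb EY_\emptyset(x)}{\mathbb E\tau},\qquad r_1[\nu](x)=\frac1{\mathbb E\tau}\,\mathbb E\sum_{t\in P}\int\big(Y_{\{t\}}(x;b)-Y_\emptyset(x)\big)\,\nu(db).$$
The map $r_1$ is linear, and we also apply it to signed measures. For a function $\psi$ on $[0,\infty)$, write $\|\psi\|_*=\sup|\psi'|+\|\psi(w+\cdot)\|$.

**Lemma 7 (Expansion lemma).** *There are $\varepsilon_0\in(0,1/2]$ and $B_1>0$, depending only on $G$ and $\eta$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$r=r_0+\varepsilon\,r_1[\nu]+\varepsilon^2r_2[\nu].$$
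*The remainder $r_2$, which depends on $\varepsilon$, satisfies*
$$\|r_2[\nu]\|_*\le B_1,\qquad\|r_2[\nu]-r_2[\tilde\nu]\|_*\le B_1|\nu-\tilde\nu|$$
*for all probability measures $\nu,\tilde\nu$ on $[1,M]$. Also $\|r_1[\nu]\|_*\le B_1|\nu|$ for every signed measure $\nu$ on $[1,M]$.*

The proof is in Appendix B. We next identify the first-order term.

**Lemma 8 (One bulk demand).** *There is a function $K:\mathbb Z\to[0,\infty)$ with*
$$K(j)=q\ \ (j<0),\qquad K(0)>q,\qquad K(j)=0\ \ (j\ge n),$$
*such that for all $x\ge n$,*
$$r_0(x)=q,\qquad r_1[\nu]'(x)=\int K(\lfloor x-b\rfloor)\,\nu(db).$$
*Moreover, $r_1[\delta_b](x)=q(b-1)$ for $x\ge b+n$.*

*Proof.* Let $x\ge n$. At most $L$ orders are in transit at any time. So there is no shortage when all demands are at most one. This gives $Y_\emptyset=|P|$ and $r_0=q$.

Now let $t\in P$ be the only bulk step, with demand $b$. Write $x-b=j+z$, where $j$ is an integer and $z\in[0,1)$. By Lemma 2, $Y'_{\{t\}}$ is the number of sales of a token that starts on the shelf. There is no shortage before step $t$, or from step $t+\ell_t$ on.

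Let $Q_t$ be the number of steps $i\in P$ with $i<t<i+\ell_i$. Then $I_t=x-Q_t$, so step $t$ is a shortage exactly when $j<Q_t$.

- If $j<Q_t$, the token leaves with the bulk order and is sold exactly once.
- If $j\ge Q_t$, consider the steps $i$ with $t<i<t+\ell_t$. By induction in (1), $I_i=J_i+z\mathbf 1\{\text{token on shelf}\}$ for an integer $J_i$. Step $i$ is a shortage exactly when $J_i<d_i$. The same induction shows that $J_i$ and the token's path depend on $(x,b)$ only through $j$.

We may therefore define $K(j)=\mathbb E\big[\sum_{t\in P}Y'_{\{t\}}(x;b)\big]/\mathbb E\tau$. For $j<0$ the first case always applies, so $K(j)=q$. For $j\ge n$ there is no shortage at all. Then $K(j)=0$ and $Y_{\{t\}}-Y_\emptyset=b-1$, which also proves the last claim.

It remains to consider $j=0$. If $Q_t\ge1$, the token is sold once. The event $\{t\in P,\ Q_t=0\}$ depends only on which demands up to step $t$ are positive and on $\ell_1,\dots,\ell_{t-1}$. On this event, less than one unit is on hand in every step strictly between $t$ and $t+\ell_t$.

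With conditional probability $q^L$, independently of the lead times, the next $L$ demands are all positive. Then all of those steps belong to the cycle, and every step strictly between $t$ and $t+\ell_t$ is a shortage. The token is sold at every opportunity, which gives $\mathbb E\,u(\ell_t-1)=\kappa$ expected sales.

So the conditional expectation of $Y'_{\{t\}}$ on this event is at least $q^L\kappa>1$. The event has positive probability for $t=1$. Hence $K(0)>q$. ∎

### 3.2 Prescribing the first-order term

Define $\Phi\nu=r_1[\nu](w+\cdot)\in\mathcal X$. By Lemma 7, $\Phi$ is a bounded linear map.

**Lemma 9 (Right inverse).** *There are a constant $B_2$ and a $B_2$-Lipschitz map $\Psi$ from $\mathcal X$ to the signed measures on $[1,M]$ such that $\Psi0=0$ and $\Phi\Psi\varphi=\varphi$. Each measure $\Psi\varphi$ has total mass zero and is nonnegative outside $\{1,2,M\}$.*

*Proof.* Let $v\in(0,1)$ and $0\le j\le n$. By Lemma 8, $\Phi\delta_{w-j+v}$ has slope $K(j-1)$ before $v$ and slope $K(j)$ after $v$. For $j=0$, the jump is $a_+=K(0)-q>0$. Since $K(0)>0=K(n)$, some $j^*\in\{1,\dots,n\}$ has a negative jump, say $-a_-$.

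Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition of the measure representing $\varphi$. Translate $\sigma^+/a_+$ by $w$, translate $\sigma^-/a_-$ by $w-j^*$, and call their sum $\nu_1$. Then $\nu_1\ge0$, and $\varphi-\Phi\nu_1$ is affine.

By Lemma 8, $\Phi\delta_2$ is the constant $q$, and $\Phi\delta_M$ is affine with slope $q$. So a unique linear combination of $\delta_2$ and $\delta_M$ supplies the missing affine part. Finally, $\Phi\delta_1=0$, so we can add a multiple of $\delta_1$ to make the total mass zero.

The maps $\sigma\mapsto\sigma^\pm$ are 1-Lipschitz in total variation, and all the other steps are bounded and linear. Hence $\Psi$ is Lipschitz. ∎

We will perturb the uniform distribution $\bar\nu$ on $\{1,\dots,M\}$. Let $\Sigma=K(0)+\dots+K(n-1)$. For $j=\lfloor x\rfloor\ge n$, Lemma 8 gives
$$r_1[\bar\nu]'(x)=\frac1M\sum_{i=1}^MK(j-i).$$
This equals $(q(M-j)+\Sigma)/M$ for $j\le M$, and it is at most $\Sigma/M$ for $j\ge M$. With $\theta=(q+\Sigma)/M$, we obtain
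$$r_1[\bar\nu]'\ \begin{cases}\ge\theta+q/M&\text{on }[n,w),\\ =\theta&\text{on }[w,w+1),\\ \le\theta-q/M&\text{on }[w+1,\infty).\end{cases}\tag{6}$$

We also need a bound for $x<n$. With probability $(q\Pr(\ell_1=n))^n$, the first $n$ demands are positive and $\ell_1=\dots=\ell_n=n$. Then nothing returns by step $n$, and total demand exceeds $x$, so the token is sold. Hence, for all $\varepsilon$ and $\nu$,
$$r'(x)\ge c_0:=(q\Pr(\ell_1=n))^n/\mathbb E\tau>0\qquad(0\le x<n).\tag{7}$$

### 3.3 Cancelling the remainder

*Proof of Theorem 2.* Choose $\rho>0$ so that $B_2\rho\le1/M$ and $B_1B_2\rho\le q/(4M)$. By Lemma 9, $\bar\nu+\Psi\varphi$ is a probability measure whenever $\|\varphi\|\le\rho$. Set
$$c=\min\Big\{\frac{\rho}{2\theta},\ \frac{q}{2M\theta}\Big\}\le\frac12,\qquad\varepsilon=\frac1{(m+p)\theta}.$$
Choose $p_0$ so large that $p\ge p_0$ implies
$$\varepsilon\le\varepsilon_0,\qquad\varepsilon B_1\le\min\Big\{\frac\rho2,\frac q{4M}\Big\},\qquad\varepsilon B_1B_2\le\frac12,\qquad\varepsilon\theta\le\frac{c_0}2 .$$
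With this choice of $\varepsilon$, equation (2) becomes $g(x)=x-r(x)/(\varepsilon\theta)$.

Given $f$ with $\|f\|\le1$, consider the map
$$\varphi\ \longmapsto\ -c\theta f-\varepsilon\,r_2[\bar\nu+\Psi\varphi](w+\cdot).$$
By Lemmas 7 and 9, it maps the closed ball of radius $\rho$ in $\mathcal X$ into itself, and it is a contraction with factor $1/2$. Let $\varphi_f$ be its fixed point. Let $F_f$ be the distribution (4) with $\nu=\nu_f:=\bar\nu+\Psi\varphi_f$.

*Part 1.* For $z\in[0,1]$, the fixed-point equation gives
$$\begin{aligned}r(w+z)&=q+\varepsilon(\Phi\bar\nu)(z)+\varepsilon\varphi_f(z)+\varepsilon^2r_2[\nu_f](w+z)\\&=q+\varepsilon(\Phi\bar\nu)(z)-\varepsilon c\theta f(z).\end{aligned}$$
By (6), $\Phi\bar\nu$ is affine with slope $\theta$. Therefore $g_f(w+z)=g^\circ+cf(z)$, where $g^\circ$ does not depend on $f$.

*Part 2.* For $x\ge n$,
$$g_f'=1-\theta^{-1}\big(r_1[\bar\nu]'+r_1[\Psi\varphi_f]'+\varepsilon r_2[\nu_f]'\big).$$
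Each of the last two terms in the parentheses has absolute value at most $q/(4M)$. The claim then follows from (6). For $x<n$, (7) gives $g_f'\le1-c_0/(\varepsilon\theta)\le-1$.

*Part 3.* The contraction property gives $\|\varphi_f-\varphi_0\|\le2c\theta\|f\|$. The term $r_0$ is common to both instances. So Lemma 7 gives
$$|g_f'-g_0'|\le2\theta^{-1}B_1|\nu_f-\nu_0|\le4cB_1B_2\|f\|.\qquad∎$$

*Proof of Theorem 1.* For $\kappa\le1$, use Lemmas 4 and 5(a). For $\kappa>1$, apply Theorem 2 to any nonconvex $f$. This gives a demand distribution whose sales rate $r$ is not concave. Since $r$ does not depend on the cost parameters, (2) shows that $g$ is nonconvex for all $h,p>0$. ∎

**Remark 3.** The true average cost is $h(x-mr(x))+p(\mathbb Ed_1-r(x))$. In our instances, $\mathbb Ed_1-r(x)=O(\varepsilon)$ on $W$. So this cost is $O(h)$ there, uniformly in $p$. The relative size of the prescribed shape therefore does not vanish as $p/h\to\infty$. The constant $c$ may, however, be very small when $L$ is large.

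## 4 Regret lower bounds: Proof of Theorem 3

We again take $h=1$.

**Part (a).** Let $J\ge4$ be an integer and let $a\in(0,1]$. For $i=1,\dots,J$, define
$$f_i(z)=-\frac a4\Big(\frac1{2J}-\Big|z-\frac{i-1/2}J\Big|\Big)^+ .$$
Then $\|f_i\|\le a$. Write $g_i=g_{f_i}$, $W_i=(w+\frac{i-1}J,\,w+\frac iJ)$ and $\Delta=ca/(8J)$. Theorem 2 gives the following facts.

- We have $g_i=g_0$ on $W\setminus W_i$, and $|g_i-g_0|\le\Delta$ on $W_i$.
- Outside $W$, we have $|g_i(x)-g_0(x)|\le Ba\operatorname{dist}(x,W)$.
- Under $g_0$, playing $x$ incurs regret at least $c\operatorname{dist}(x,W)$.
- Under $g_i$, playing outside $W_i$ incurs regret at least $\Delta$.

Fix an algorithm, and let $\mathbb P_i$ be the law of its history under $g_i$. Let $T_i$ be its number of plays in $W_i$, and put $S=\mathbb E_0\sum_t\operatorname{dist}(x_t,W)$. Choose $i$ with $\mathbb E_0T_i\le T/J$. The chain rule for relative entropy gives
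$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac12\mathbb E_0\sum_t\big(g_i(x_t)-g_0(x_t)\big)^2\le\frac{a^2T}{128J^3}+\frac{B^2a^2US}2 .\tag{8}$$
If the right side is at most $1/8$, Pinsker's inequality gives $\mathbb E_iT_i\le T/J+T/4\le T/2$. The regret under $g_i$ is then at least $\Delta T/2$.

On $X=W$, we have $S=0$. For large $T$, take $a=1$ and $J=\lceil T^{1/3}\rceil$. Then (8) is at most $1/128$, and $\Delta T/2=\Omega(T^{2/3})$.

On $X=[0,U]$, take $a=T^{-2/7}$ and $J=\lceil T^{1/7}\rceil$. If $S\ge T^{4/7}/(8B^2U)$, the regret under $g_0$ is at least $cS=\Omega(T^{4/7})$. Otherwise (8) is at most $1/128+1/16<1/8$, and the regret under $g_i$ is at least $\Delta T/2=\Omega(T^{4/7})$.

**Part (b).** Algorithm 1 of [2] maintains a working interval, initially $[0,U]$. Apart from waiting for stock to deplete, it plays only the three quartile points $x_l<x_c<x_r$ of that interval. Each epoch ends by discarding an outer quarter. When the confidence intervals are valid, the left quarter is discarded only if $g(x_l)>\min\{g(x_c),g(x_r)\}$. The symmetric statement holds for the right quarter.

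Choose $k$ with $(3/4)^kU<1/8$. The levels that can be played in the first $k$ epochs form a finite set $\mathcal Q$, which does not depend on the instance. Choose a nondegenerate closed interval $E\subset(3/4,1)$ such that $w+E$ misses $\mathcal Q$. Take a continuous piecewise linear function that equals $|z-1/2|$ outside $E$ and is negative somewhere in $E$. Scale it to norm one and call it $f$.

Outside $w+E$, the function $g_f$ decreases to the left of $\hat x=w+1/2$ and increases to the right. So the rule above keeps $\hat x$ in the working interval during the first $k$ epochs. After that, the working interval lies within $1/8$ of $\hat x$.

The algorithm therefore never plays in $w+E$. Every level that it plays has gap at least $\Delta=-c\min f>0$. ∎

## 5 Algorithm design and regret analysis: Proof of Theorem 4

The sales observed at one level determine the sales at every lower level, even when orders cross. Following [16], we play the highest surviving level and use its data to evaluate the others.

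> **Algorithm (elimination from above).** Set $X_1=\{0,U/T,2U/T,\dots,U\}$. For epochs $k=1,2,\dots$, until $T$ steps have passed:
>
> 1. Let $x_k=\max X_k$ and $\gamma_k=10H\,2^{-k}\sqrt{\log T}$.
> 2. Order nothing until the inventory position is at most $x_k$.
> 3. Run the base-stock policy with level $x_k$ for $4^k$ steps.
> 4. For each $x\in X_k$, simulate level $x$ over the same steps. Start from the real state just after the first order of the run, with all quantities multiplied by $x/x_k$ (take $0/0=1$). Let $\hat g_k(x)$ be the simulated average pseudo-cost.
> 5. Set $X_{k+1}=\{x\in X_k:\hat g_k(x)\le\min_{X_k}\hat g_k+2\gamma_k\}$.

**The simulation is feasible.** By Lemma 2, the simulated inventory satisfies $I_t^x\le I_t$. So the simulated sales equal $\min(I_t^x,y_t)$, which can be computed. Each nonzero simulated order arrives together with a nonzero real order, and that delivery is observed.

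**The levels played are good.** There are $O(\log T)$ epochs. Condition on the past and on the hidden state at the start of a run. The subsequent demands and lead times are independent of these, so Lemma 6 applies to each simulation.

Except with probability $O(T^{-2}\log T)$, every estimate $\hat g_k(x)$ is within $\gamma_k$ of $g(x)$. On that event, the best grid point is never removed. Lemma 4 then gives, for $k\ge2$,
$$g(x_k)-\min_{[0,U]}g\le4\gamma_{k-1}+H/T .$$
This gap is always at most $H$. Hence the expected sum of the gaps over all runs is
$$O\Big(H+\sum_k4^k\gamma_k\Big)=O(H\sqrt{T\log T}).$$

**The remaining costs are small.** The length of each run, including a truncated last run, is known when it starts. By Lemma 6, its expected pseudo-cost exceeds its length times $g(x_k)$ by at most $H$.

In step 2, all outstanding orders arrive within $L$ steps. The stock is then depleted within $D\lceil U\rceil$ further steps in expectation. Each such step contributes at most $(h+p)U$ to the regret.

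Summing over the epochs proves the bound. The stated choices of $H$ follow from Lemma 5. ∎

## 6 Conclusions

For lost-sales systems with bounded i.i.d. lead times, the reduction to convex bandits extends exactly to the distributions with $\kappa\le1$. Beyond that threshold, the cost near the optimum can have essentially any shape, and noisy evaluations of the average cost no longer suffice for $\tilde O(\sqrt T)$ regret.

Two questions remain open. The black-box regret exponent on the full range $[0,U]$ lies between $4/7$ and $2/3$, and we have not determined it. We also do not know whether the bias is polynomial in $L$, uniformly over demand distributions, when $\kappa>1$ and $G$ is not unimodal.

## Appendix A. Proof details for Lemma 5

Let $G$ be unimodal. Consider two tokens $(Z,j)$ and $(Z,j')$, where $Z=Z(\mathbf s)$ and $j,j'\le n$. We show that their expected sales differ by at most $2L$.

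Let $\Gamma$ be the difference of two independent lead times. Then $\Pr(\Gamma=k)$ is nonincreasing for $k\ge0$, which is the discrete form of a fact from [4]. To see this, write the mass function of $G$ as a positive combination of indicators of nested intervals. The overlap of two nested intervals can only decrease as either one is shifted further to the right. Since $\Gamma\le L$, it follows that
$$\Pr(\Gamma>k)\le(L-1)\Pr(\Gamma=k)\qquad(k\ge1).\tag{9}$$

Once both tokens are on the shelf in the same step, they move together forever. List their sales before this merger in time order. At each listed sale, the other token is off the shelf. Call a listed sale *repeated* if the next listed sale is by the same token. Deleting the repeated sales leaves an alternating list, so
$$|N_T(Z,j)-N_T(Z,j')|\le1+\#\{\text{repeated sales}\}.$$

At most $L$ sales occur before both tokens have first reached the shelf. Every other listed sale corresponds to an event $E_{t,k}$ with $k\ge1$: one token is sold in step $t$, while the other is on a trip that began in step $t-k$. On this event:

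- the sale can be repeated only if $\ell_{t-k}-\ell_t>k$;
- if $\ell_{t-k}-\ell_t=k$, the tokens return together and the list ends.

Let $\mathcal G_t$ be generated by the demands and by the variables $\min(\ell_i,t-i+1)$ for $i<t$. It reveals the lead times of the orders delivered by step $t$. For the other orders, it reveals only that they are outstanding. By (1), $E_{t,k}\in\mathcal G_t$.

Given $\mathcal G_t$, on $E_{t,k}$, the variable $\ell_{t-k}$ has its original law conditioned to exceed $k$, and $\ell_t$ is an independent draw. The two events above therefore have conditional probabilities
$$\frac{\Pr(\Gamma>k)}{\Pr(\ell_1>k)}\qquad\text{and}\qquad\frac{\Pr(\Gamma=k)}{\Pr(\ell_1>k)} .$$
By (9), and because the list ends at most once,
$$\sum_{t,k}\Pr(E_{t,k},\ \ell_{t-k}-\ell_t>k)\le(L-1)\sum_{t,k}\Pr(E_{t,k},\ \ell_{t-k}-\ell_t=k)\le L-1 .$$
The expected sales thus differ by at most $1+L+(L-1)=2L$. ∎

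## Appendix B. Proof details for Lemma 7

The main step is a bound on the number of breakpoints that does not depend on the length of the cycle.

**Lemma 10 (Breakpoint lemma).** *For every realization, $Y_A(\cdot\,;b)$ has at most $3^{|A|}$ breakpoints in $(w,w+1)$.*

*Proof.* Fix $x$ and its shortage set $Z$. Freeze $Z$ by setting $y_t=I_t$ for $t\in Z$ and $y_t=d_t$ otherwise. Then (1) is a linear recursion in $x$ and the demands. The coefficient $e_t$ of $x$ in $I_t$ is the indicator that the token $(Z,1)$ is on the shelf.

The coefficient of $d_i$ in $I_t$ is zero if $i\in Z$ or $i\ge t$. Otherwise, $d_i$ enters (1) through the term
$$d_i\big(\mathbf 1\{i+\ell_i\le t\}-\mathbf 1\{i+1\le t\}\big).$$
This acts like stock $d_i$ arriving in step $i+\ell_i$, together with stock $-d_i$ arriving in step $i+1$. By linearity, the coefficient of $d_i$ in $I_t$ is the difference of the on-shelf indicators of the tokens $(Z,i+\ell_i)$ and $(Z,i+1)$. So it lies in $\{-1,0,1\}$.

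All demands outside $A$ are integers. Therefore
$$I_t-d_t\in e_tx+\Lambda,\qquad\text{where }\ \Lambda=\mathbb Z+\Big\{\sum_{i\in A}a_ib_i:\ a_i\in\{-1,0,1\}\Big\}=-\Lambda .$$

Suppose $x\notin\Lambda$. If $e_t=1$, then $I_t-d_t\ne0$. If $e_t=0$, then $I_t-d_t$ does not vary with $x$. So a small change in $x$ preserves all these signs up to step $\tau$, and the frozen recursion remains the true one. Hence $Y_A$ is affine near $x$. Finally, $\Lambda$ has at most $3^{|A|}$ points in $(w,w+1)$. ∎

*Proof of Lemma 7.* By Lemma 2, the slopes of $Y_A$ lie in $[0,\tau]$. Also $Y_A(0;b)=0$. Together with Lemma 10, this gives
$$\|Y_A\|_*\le\tau+w\tau+\tau+3^{|A|}\tau\le(w+3)\tau3^{|A|}.$$
Define $\tilde Y_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}Y_{A'}$. Then $\|\tilde Y_A\|_*\le(w+3)\tau4^{|A|}$. Expanding the powers of $1-\varepsilon$ in (5) yields
$$r=\frac1{\mathbb E\tau}\,\mathbb E\sum_{A\subseteq P}\varepsilon^{|A|}\int\tilde Y_A\,d\nu^{\otimes A}.$$
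The terms with $|A|=0$ and $|A|=1$ sum to $r_0$ and $\varepsilon r_1[\nu]$, respectively. Define $\varepsilon^2r_2[\nu]$ as the sum of the remaining terms.

Since $\tau$ has a geometric tail, we can choose $\varepsilon_0\in(0,1/2]$ so that
$$B_1:=(w+3)\,\varepsilon_0^{-2}\,\mathbb E\big[\tau^2(1+4\varepsilon_0)^\tau\big]<\infty .$$
For $\varepsilon\le\varepsilon_0$,
$$\sum_{A\subseteq P,\ |A|\ge2}\varepsilon^{|A|-2}4^{|A|}\le\varepsilon_0^{-2}(1+4\varepsilon_0)^\tau .$$
These bounds allow right derivatives to pass through the sums and integrals. The norm of an integral is at most the integral of the norms. Since $\tau\ge1$, we obtain $\|r_2[\nu]\|_*\le B_1$.

The Lipschitz bound follows in the same way from
$$|\nu^{\otimes A}-\tilde\nu^{\otimes A}|\le|A|\,|\nu-\tilde\nu|\le\tau|\nu-\tilde\nu| .$$
Finally, $\|r_1[\nu]\|_*\le4(w+3)\,\mathbb E[\tau^2]\,|\nu|\le B_1|\nu|$. ∎
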